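# Positive definability in finite fuzzy Kripke models, with and without multiplication by constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which fuzzy sets of states of a finite fuzzy Kripke model are defined by positive modal formulas, and how hard this is to decide when all degrees are rational numbers written in binary. If formulas may be multiplied by truth constants, the definable sets are characterized by directed simulations, and the problem is in coNP over the Łukasiewicz and product structures. We prove that, without this constructor, the problem is EXPTIME-complete over the Łukasiewicz structure and undecidable over the product structure. Undecidability holds for one fixed model with two actions and two propositions. For the logic without the constructor, we also prove that deciding whether two states agree on all positive formulas is EXPTIME-complete over the Łukasiewicz structure and EXPTIME-hard over the product structure.

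## 1. Introduction

Directed simulations were introduced by Kurtonina and de Rijke [8] to describe the expressive power of modal logic without negation. In a finite crisp Kripke model, a set of states is defined by a positive formula exactly when it is closed under the greatest directed auto-simulation. This can be tested in polynomial time.

Nguyen [12] extended directed simulations to fuzzy Kripke models over linear and complete residuated lattices. He proved a Hennessy–Milner theorem for the positive formulas of a logic $\mathit{fK}_\otimes$ and gave a method for computing the greatest fuzzy directed simulation. An efficient algorithm for the Gödel structure appears in [13]. The logic $\mathit{fK}_\otimes$ extends the fuzzy modal logic $\mathit{fK}$ with the constructor $a\otimes\varphi$, where $a$ is a truth constant. The corresponding theorem for fuzzy bisimulations does not need this constructor [11], and it is asked in [12] whether the theorem for directed simulations needs it.

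Two other lines of work are related to ours. In quantitative modal logic, density theorems show that suitable non-expansive functions on states can be approximated by formulas [4, 17]. They concern approximation, whereas we study exact definitions. Undecidability is known for fuzzy description logics with general concept inclusions [2] and for global consequence in many-valued modal logics [16]. In those problems the formulas are given and a model is sought. Here the model is given and finite, and a formula is sought.

### 1.1. Motivation

Suppose that each state of a finite fuzzy Kripke model has been assigned a degree. *Is there a positive formula that takes exactly these values?* This is a graded form of the fitting problem of concept learning [5]. We have not found it studied for the logics of [12].

A companion problem is to decide whether two states agree on all positive formulas. The quotient construction of [14] merges logically equivalent states. An analogous test is therefore a natural first step toward minimization that preserves positive formulas, which is proposed in [12].

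### 1.2. Our contributions

We show that the difficulty of both problems depends sharply on the constructor $a\otimes\varphi$. The table gives the results for finite models with rational degrees in binary. The problems are defined in Section 2.3.

| Logic | Problem | Gödel | Łukasiewicz | Product |
|---|---|---|---|---|
| $\mathit{fK}_\otimes$ | Definability | in P | in coNP | in coNP |
| $\mathit{fK}_\otimes$ | Comparison, Equivalence | in P [13] | in NP | in NP |
| $\mathit{fK}$ | Definability | in P | **EXPTIME-complete** | **undecidable** |
| $\mathit{fK}$ | Comparison, Equivalence | in P [13] | **EXPTIME-complete** | **EXPTIME-hard** |

The entries in bold are the main results. Their lower bounds come from a single construction, in which the values of a formula at two states store a real-valued counter. We do not determine whether Comparison and Equivalence for $\mathit{fK}$ are decidable over the product structure.

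### 1.3. The structure of this work

Section 2 fixes notation and states the results that we use. Section 3 characterizes definability in the two logics. Section 4 translates counter programs into fuzzy Kripke models, and Section 5 derives the main results. Conclusions follow in Section 6. The proofs are collected in Appendix A.

## 2. Preliminaries

The notation for lattices, formulas and models follows [12].

### 2.1. Residuated lattices and fuzzy sets

Throughout, $\mathcal L=\langle L,\le,\otimes,\Rightarrow,0,1\rangle$ is a linear and complete residuated lattice. Thus $L$ is a complete chain with bounds $0$ and $1$, $\langle L,\otimes,1\rangle$ is a commutative monoid, and $a\otimes b\le c$ iff $a\le(b\Rightarrow c)$. We use three structures on $[0,1]$. In each, $(a\Rightarrow b)=1$ when $a\le b$.

| | Gödel | Łukasiewicz | Product |
|---|---|---|---|
| $a\otimes b$ | $\min\{a,b\}$ | $\max\{a+b-1,0\}$ | $ab$ |
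| $a\Rightarrow b$ for $a>b$ | $b$ | $1-a+b$ | $b/a$ |

A *fuzzy subset* of $X$ is a map $X\to L$. We write $\{x:s,\ x':t\}$ for the one with value $s$ at $x$, value $t$ at $x'$, and value $0$ elsewhere.

### 2.2. Positive formulas and fuzzy directed simulations

The *positive formulas of* $\mathit{fK}_\otimes$ are given by
$$\varphi::=a\mid p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid a\to\varphi\mid a\otimes\varphi\mid\langle\varrho\rangle\varphi\mid[\varrho]\varphi,$$
where $a\in L$, $p$ is a proposition and $\varrho$ is an action. Those without $a\otimes\varphi$ are the *positive formulas of* $\mathit{fK}$. Below, "formula" always means "positive formula".

A *model* $\mathcal M$ consists of a finite non-empty set $\Delta$ of states, finitely many propositions interpreted as maps $p:\Delta\to L$, and finitely many actions interpreted as maps $\varrho:\Delta^2\to L$. A pair $(x,y)$ with $\varrho(x,y)>0$ is a *$\varrho$-edge*. The connectives are evaluated pointwise, with $\to$ interpreted by $\Rightarrow$, and
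$$(\langle\varrho\rangle\varphi)(x)=\max_y\big(\varrho(x,y)\otimes\varphi(y)\big),\qquad([\varrho]\varphi)(x)=\min_y\big(\varrho(x,y)\Rightarrow\varphi(y)\big).$$
We work inside one model, since two models can be replaced by their disjoint union.

A *fuzzy directed auto-simulation* of $\mathcal M$ is a map $Z:\Delta^2\to L$ that satisfies all instances of
$$Z(x,x')\le\big(p(x)\Rightarrow p(x')\big),\tag{1}$$
$$Z(x,x')\otimes\varrho(x,y)\le\max_{y'}\big(\varrho(x',y')\otimes Z(y,y')\big),\tag{2}$$
$$Z(x,x')\otimes\varrho(x',y')\le\max_{y}\big(\varrho(x,y)\otimes Z(y,y')\big).\tag{3}$$

**Theorem 2.1** ([12, Theorem 3.7], for finite models). *Suppose that $\otimes$ distributes over non-empty infima. Then the greatest fuzzy directed auto-simulation of $\mathcal M$ is*
$$Z_{\mathcal M}(x,x')=\inf\{\varphi(x)\Rightarrow\varphi(x')\mid\varphi\text{ is a formula of }\mathit{fK}_\otimes\}.\tag{4}$$

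The hypothesis holds for the three structures above and for every finite $\mathcal L$.

### 2.3. Decision problems

A fuzzy set $f:\Delta\to L$ is *definable* in a logic if some formula $\varphi$ of that logic has $\varphi(x)=f(x)$ for all $x$. A model or fuzzy set is *rational* if all its degrees are rational. For each logic and structure we consider three problems, with rational inputs written in binary.

- **Definability:** given $\mathcal M$ and $f$, is $f$ definable?
- **Comparison:** given $\mathcal M,x,x'$, is $\varphi(x)\le\varphi(x')$ for all formulas $\varphi$?
- **Equivalence:** given $\mathcal M,x,x'$, is $\varphi(x)=\varphi(x')$ for all formulas $\varphi$?

Our lower bounds start from the following two known results.

A *two-counter machine* has finitely many labelled instructions acting on two counters in $\mathbb N$. An instruction is "halt", "increment counter $k$ and go to $\ell'$", or "if counter $k$ is zero, go to $\ell'$, else decrement it and go to $\ell''$". There is a machine with a label $\ell_0$ such that the set of $n$ for which it halts from $(\ell_0,n,0)$ is *r.e.-complete*, that is, many-one complete among the recursively enumerable sets [10].

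A *countdown game* is a finite graph with edges $(v,d,v')$, where $d$ is a positive integer. All positions $(v,0)$ are winning. A position $(v,k)$ with $k>0$ is winning iff some $d\le k$ labels an edge leaving $v$ and $(v',k-d)$ is winning for every edge $(v,d,v')$. With numbers in binary, deciding whether a position is winning is EXPTIME-complete [7].

## 3. Characterizations of definable fuzzy sets

This section reduces definability to a property of pairs of states and then describes that property for each logic.

A formula $\varphi$ *separates* $(x,x')$ *at* $(s,t)\in L^2$ if $\varphi(x)\ge s$ and $\varphi(x')\le t$. The next lemma is the usual two-point argument for lattices of functions (cf. [1]).

**Lemma 3.1.** *In either logic, $f$ is definable iff every pair $(x,x')$ is separated at $(f(x),f(x'))$ by some formula.*

Let $\bar a=1$ for $a>0$, and let $\bar0=0$. Applying this map to all degrees turns $\mathcal M$ and $f$ into a model $\bar{\mathcal M}$ and a set $\bar f$ over the two-element lattice.

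**Theorem 3.2.** *Let $\mathcal M$ be a rational model and $f:\Delta\to[0,1]$. Consider the condition*
$$f(x)\otimes Z_{\mathcal M}(x,x')\le f(x')\quad\text{for all }x,x'\in\Delta.\tag{5}$$

1. *Over the Gödel and Łukasiewicz structures, $f$ is definable in $\mathit{fK}_\otimes$ iff (5) holds.*
2. *Over the product structure, $f$ is definable in $\mathit{fK}_\otimes$ iff (5) holds both for $\mathcal M,f$ and for $\bar{\mathcal M},\bar f$.*

**Corollary 3.3.** *For $\mathit{fK}_\otimes$ over the Łukasiewicz and product structures, Definability is in coNP, and Comparison and Equivalence are in NP. Over the Gödel structure, all three problems are in P for both logics.*

**Example 3.4.** Consider the Łukasiewicz or product structure. Take states $y,y',z,z'$, the proposition $p=\{y:1,\ y':\frac12\}$, and $\varrho$-edges $(z,y)$, $(z',y)$, $(z',y')$ of degree $\frac12$. By induction, every formula $\psi$ of $\mathit{fK}$ satisfies
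$$\psi(y')\ge\min\{\psi(y),\tfrac12\}.$$
Hence the fuzzy set defined by $\frac12\otimes p$ is not definable in $\mathit{fK}$.

The inequality also shows that $[\varrho]\psi$ has the same value at $z$ and $z'$. It follows that $\varphi(z)\le\varphi(z')$ for all formulas $\varphi$ of $\mathit{fK}$. However, $[\varrho](\frac12\otimes p)$ has value $1$ at $z$ and $\frac12$ at $z'$. So $Z_{\mathcal M}$ cannot be used for $\mathit{fK}$ as it is for $\mathit{fK}_\otimes$. □

For $\mathit{fK}$ we keep track of both thresholds. A *threshold directed simulation* is a set $S\subseteq\Delta\times L\times\Delta\times L$ such that each $(x,s,x',t)\in S$ satisfies all instances of the following conditions.

- **(S1)** $s>t$.
- **(S2)** If $p(x)\ge s$, then $p(x')>t$.
- **(S3)** If $(a\Rightarrow s_1)\ge s$ and $(a\Rightarrow t_1)\le t$, then $(x,s_1,x',t_1)\in S$.
- **(S4)** If $\varrho(x,y)\otimes s_1\ge s$, then $(y,\ s_1,\ y',\ \varrho(x',y')\Rightarrow t)\in S$ for some $y'$.
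- **(S5)** If $(\varrho(x',y')\Rightarrow t_1)\le t$, then $(y,\ \varrho(x,y)\otimes s,\ y',\ t_1)\in S$ for some $y$.

**Theorem 3.5.** *In a finite model over any linear and complete residuated lattice, the greatest threshold directed simulation consists of the quadruples $(x,s,x',t)$ such that no formula of $\mathit{fK}$ separates $(x,x')$ at $(s,t)$.*

## 4. Simulating counter programs by fuzzy Kripke models

In this section, $\mathcal L$ is the Łukasiewicz or the product structure. To treat them together, define the *level* of a number $a\ge0$ as $\lambda(a)=a-1$ in the first case and $\lambda(a)=\ln a$ in the second. Let $\mu=\lambda^{-1}$, and let $\bot=\lambda(0)$, which is $-1$ or $-\infty$. For truth values $a>0$ and $b$,
$$\lambda(a\otimes b)=\max\{\lambda(b)+\lambda(a),\bot\},\qquad\lambda(a\Rightarrow b)=\min\{\lambda(b)-\lambda(a),0\}.\tag{6}$$

Thus $a\to\varphi$ shifts levels upward and $a\otimes\varphi$ shifts them downward. When only upward shifts are available, a separating formula must meet two requirements. The gap between its two levels must be large enough, and its lower level must be low enough. We use these requirements as an upper and a lower bound on one counter. The idea of storing an exact counter in two monotone resources is known from multi-weighted energy games [3].

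A *counter program* $P$ has a finite set $Q$ of nodes and a bound $B>0$ with $-14B>\bot$. Each node carries one instruction:

- $\mathsf{test}(l,h)$, with reals $-B\le l\le h\le B$;
- $\mathsf{or}(q_1,q_2)$ or $\mathsf{and}(q_1,q_2)$, with $q_1,q_2\in Q$;
- $\mathsf{add}(w,r)$, with a real $|w|\le2B$ and $r\in Q$.

For a *margin* $0\le\varepsilon\le B$, let $W_\varepsilon$ be the least subset of $Q\times[-B+\varepsilon,B-\varepsilon]$ that contains each pair $(q,c)$ of this product for which one of the following holds:

- $q$ carries $\mathsf{test}(l,h)$ and $l+\varepsilon\le c\le h-\varepsilon$;
- $q$ carries $\mathsf{or}(q_1,q_2)$ and $(q_i,c)\in W_\varepsilon$ for some $i$;
- $q$ carries $\mathsf{and}(q_1,q_2)$ and $(q_i,c)\in W_\varepsilon$ for both $i$;
- $q$ carries $\mathsf{add}(w,r)$ and $(r,c+w)\in W_\varepsilon$.

We allow nested instructions, and any positive number of arguments for $\mathsf{or}$ and $\mathsf{and}$, as abbreviations that introduce auxiliary nodes.

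The *model $\mathcal M_P$ corresponding to $P$* has actions $\varrho_1,\varrho_2$ and propositions $p,o$. To construct it, first make the range checks explicit. Add a node $g$ carrying $\mathsf{test}(-B,B)$, and replace each $\mathsf{add}(w,r)$ by $\mathsf{add}(w,\mathsf{and}(g,r))$. Then create two states $x_q,x'_q$ for every node $q$, old or new, and assign degrees according to its instruction.

- For $\mathsf{test}(l,h)$, put $p(x_q)=\mu(l+h-6B)$ and $p(x'_q)=\mu(l-10B)$.
- For $\mathsf{or}(q_1,q_2)$, put $\varrho_i(x_q,x_{q_i})=\varrho_i(x'_q,x'_{q_i})=1$ for $i=1,2$.
- For $\mathsf{and}(q_1,q_2)$, create three fresh states $m,m_1,m_2$. Add $\varrho_1$-edges of degree $1$ from $x_q$ to $m,m_1,m_2$ and from $x'_q$ to $m_1,m_2$. For $i=1,2$, put
$$\varrho_i(m,x_{q_i})=\varrho_i(m_i,x'_{q_i})=\varrho_i(m_{3-i},x_{q_i})=1.$$
- For $\mathsf{add}(w,r)$ with $w\ge0$, put
$$\varrho_1(x_q,x_r)=\mu(-2w),\qquad\varrho_1(x_q,x'_r)=\varrho_1(x'_q,x'_r)=\mu(-w).$$
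- For $\mathsf{add}(w,r)$ with $w<0$, put
$$\varrho_1(x_q,x_r)=\varrho_1(x'_q,x_r)=\mu(2w),\qquad\varrho_1(x'_q,x'_r)=\mu(w).$$

Optionally, one node $q$ is *marked* by putting $o(x_q)=o(x'_q)=1$. All remaining degrees are $0$. The use of shared successors to rule out unwanted formulas adapts the defender's forcing technique of Jančar and Srba [6].

**Theorem 4.1.** *Let $q\in Q$, $0\le\varepsilon\le B$ and $|c|\le B-\varepsilon$. Regardless of the marking, $(q,c)\in W_\varepsilon$ iff some formula of $\mathit{fK}$ separates $(x_q,x'_q)$ in $\mathcal M_P$ at*
$$\big(\mu(2c-6B),\ \mu(c-10B-\varepsilon)\big).$$

**Corollary 4.2.** *Let $q\in Q$ be marked and let $|c|\le B$. Then $(q,c)\in W_0$ iff $\{x_q:\mu(2c-6B),\ x'_q:\mu(c-10B)\}$ is definable in $\mathit{fK}$.*

**Example 4.3.** Take the product structure, $B=\ln10$, and a node $q$ carrying $\mathsf{test}(0,0)$. Then $p(x_q)=10^{-6}$ and $p(x'_q)=10^{-10}$. For $c=\ln C$ and $\varepsilon=0$, the thresholds are $(10^{-6}C^2,10^{-10}C)$. If $C>1$, their ratio exceeds the ratio provided by $p$. If $C<1$, the ratio provided by $p$ suffices, but $p(x'_q)$ is too high and cannot be scaled down. Separation is possible only for $C=1$. □

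## 5. The complexity of definability without multiplication by constants

We now state the main results.

**Theorem 5.1.** *Over the product structure, Definability for $\mathit{fK}$ is r.e.-complete. Moreover, there is a fixed finite rational model with two actions and two propositions in which the set of rational fuzzy sets definable in $\mathit{fK}$ is r.e.-complete.*

The proof stores the counters $n_1,n_2$ of a machine as $n_1\ln3+n_2\ln5$ modulo $\ln2$. Coding by prime powers goes back to Minsky [10], and irrational constants were used to keep counters in a bounded range by Miller [9] for timed automata. Zero tests are verified in a separate branch, as in counter reachability games [15].

**Theorem 5.2.** *Over the Łukasiewicz structure, Definability, Comparison and Equivalence for $\mathit{fK}$ are EXPTIME-complete. Hardness holds with two actions and two propositions. All three problems can be solved in time polynomial in the input size and the least common denominator of the input degrees.*

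**Theorem 5.3.** *Over the product structure, Comparison and Equivalence for $\mathit{fK}$ are EXPTIME-hard, already with two actions and two propositions.*

We add three remarks.

- The lower bounds persist if formulas may contain only rational constants. The formulas constructed in the reductions have rational constants, and the arguments that exclude a formula apply to arbitrary constants.
- The theorems also hold for the positive formulas of the dynamic logic $\mathit{fPDL}$ of [12], whose programs use composition, union and iteration but no tests. In a model with $n$ states, an iteration equals the union of the powers with exponents $0,\dots,n-1$. Unions and compositions unfold into $\vee$, $\wedge$ and nested modalities. Hence the two logics define the same fuzzy sets in each finite model.
- Unless NP = EXPTIME, Comparison for $\mathit{fK}$ over these two structures is not characterized by any notion of simulation with polynomial-size witnesses that can be checked in polynomial time.

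## 6. Conclusions

With the constructor $a\otimes\varphi$, directed simulations determine which fuzzy sets are definable in a finite rational model over the three standard structures. Removing the constructor changes nothing over the Gödel structure. It raises the complexity of definability from at most coNP to EXPTIME-complete over the Łukasiewicz structure, and makes the problem undecidable over the product structure. The central step is Theorem 4.1, which turns the existence of a separating formula into acceptance by an alternating program with a real counter.

The decidability of Comparison and Equivalence for $\mathit{fK}$ over the product structure remains open. Our undecidability proof tests the counter for equality with a point, whereas our reduction to these two problems needs tests that succeed with a positive margin.

## Appendix A. Proofs

### A.1. Proofs for Section 3

**Proof of Lemma 3.1.** A formula defining $f$ separates every pair as required. Conversely, let $\varphi_{x,x'}$ separate $(x,x')$ at $(f(x),f(x'))$, and put $\varphi=\bigvee_x\bigwedge_{x'}\varphi_{x,x'}$. At a state $z$, the disjunct with $x=z$ has value at least $f(z)$. Every disjunct has value at most $f(z)$, because of its conjunct with $x'=z$. □

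**Proof of Theorem 3.2.** Condition (5) is necessary by Theorem 2.1.

For sufficiency, observe that if $a=\varphi(x)$, then $a\to\varphi$ has value $1$ at $x$ and value $\varphi(x)\Rightarrow\varphi(x')$ at $x'$. Writing $Z=Z_{\mathcal M}$, we therefore have
$$Z(x,x')=\inf\{\psi(x')\mid\psi\text{ is a formula of }\mathit{fK}_\otimes,\ \psi(x)=1\}.$$
Call $(x,x')$ *attained* if this infimum, or equivalently the one in (4), is a minimum. By Lemma 3.1, it suffices to find for each pair a formula $\psi$ with
$$\psi(x)=1,\qquad f(x)\otimes\psi(x')\le f(x'),\tag{7}$$
since $f(x)\otimes\psi$ then separates the pair at $(f(x),f(x'))$. Under (5), such a formula exists for every attained pair.

*Assertion 1.* The degrees of $\mathcal M$ lie in a finite subalgebra $L_0$. In the Gödel case, take these degrees together with $0$ and $1$. In the Łukasiewicz case, take $\{0,\frac1N,\dots,1\}$ for a common denominator $N$.

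Let $Z_0$ be given by (4) with constants restricted to $L_0$. Clearly $Z\le Z_0$. By Theorem 2.1 over $L_0$, the relation $Z_0$ satisfies (1)–(3), so $Z_0\le Z$. As $L_0$ is finite, every pair is attained.

*Assertion 2.* We first show that every pair with $Z(x,x')>0$ is attained. Let $A$ be the set of counterexamples. For $\theta>1$, let $Z_\theta$ equal $\theta Z$ on $A$ and $Z$ elsewhere. We claim that $Z_\theta$ is a fuzzy directed auto-simulation when $\theta$ is close to $1$. Since $Z$ is the greatest one, this forces $A=\emptyset$.

There are finitely many conditions to check. Those at pairs outside $A$ remain true, because their right-hand sides do not decrease. Let $(x,x')\in A$. As this pair is not attained, $Z(x,x')<1$ and (1) is strict. Both inequalities survive for $\theta$ close to $1$.

Consider an instance of (2) with left-hand side $k=Z(x,x')\varrho(x,y)>0$. It survives if some $y'$ has $\varrho(x',y')Z(y,y')>k$. It also survives if some $y'$ has $\varrho(x',y')Z(y,y')=k$ and $(y,y')\in A$. Suppose that neither holds. Then for each $y'$, this product is smaller than $k$, or it equals $k$ and $(y,y')$ is attained. In both cases there is a formula $\psi_{y'}$ with
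$$\psi_{y'}(y)=1,\qquad\varrho(x',y')\psi_{y'}(y')\le k.$$
The formula $\langle\varrho\rangle\bigwedge_{y'}\psi_{y'}$ has value at least $\varrho(x,y)$ at $x$ and at most $k$ at $x'$. So $(x,x')$ is attained, a contradiction.

For an instance of (3) with $k=Z(x,x')\varrho(x',y')>0$, the same case distinction gives formulas $\psi_y$ with $\psi_y(y)=1$ and $\varrho(x,y)\psi_y(y')\le k$. As in the proof of [12, Theorem 3.7], consider $[\varrho]\bigvee_y(\varrho(x,y)\otimes\psi_y)$. It has value $1$ at $x$ and at most $Z(x,x')$ at $x'$, again a contradiction. This proves the claim.

It remains to obtain (7) when $Z(x,x')=0$. If $f(x)=0$, take $\psi=1$. If $f(x')>0$, a suitable $\psi$ exists by the definition of infimum.

For the case $f(x)>0=f(x')$, note that $a\mapsto\bar a$ preserves $\wedge,\vee,\otimes,\Rightarrow$ in the product structure. Hence, if $\varphi$ defines $g$ in $\mathcal M$, replacing each constant $a$ by $\bar a$ gives a formula defining $\bar g$ in $\bar{\mathcal M}$. This shows that (5) for $\bar{\mathcal M},\bar f$ is necessary. Conversely, that condition gives $Z_{\bar{\mathcal M}}(x,x')=0$ in the present case. By Theorem 2.1 over $\{0,1\}$, some formula with constants in $\{0,1\}$ has values $1$ at $x$ and $0$ at $x'$ in $\bar{\mathcal M}$. In $\mathcal M$ it is positive at $x$ and zero at $x'$, so the pair is attained. □

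**Proof of Corollary 3.3.** Over the Gödel structure, $a\otimes\varphi$ is equivalent to $a\wedge\varphi$, and $Z_{\mathcal M}$ is computable in polynomial time [13]. Theorems 2.1 and 3.2 give the assertion. The crisp relation $Z_{\bar{\mathcal M}}$ is likewise computable in polynomial time.

Consider the other two structures. Condition (5) fails iff it fails with some fuzzy directed auto-simulation $Z$ in place of $Z_{\mathcal M}$. Comparison holds iff some such $Z$ has $Z(x,x')=1$, and Equivalence holds iff some such $Z$ has $Z(x,x')=Z(x',x)=1$.

Regard the entries of $Z$ as unknowns. Each of these requirements, including (1)–(3), is a polynomial-size Boolean combination of linear inequalities with rational coefficients. Its satisfiability is in NP: guess the truth values of the inequalities and apply linear programming. □

**Proof of Theorem 3.5.** Let $S$ be a threshold directed simulation. We show by induction on $\varphi$ that there is no $(x,s,x',t)\in S$ with $\varphi(x)\ge s$ and $\varphi(x')\le t$. Suppose that there is one.

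- Constants and propositions are excluded by (S1) and (S2).
- If $\varphi$ is a conjunction or a disjunction, then by linearity one of its two components separates $(x,x')$ at $(s,t)$.
- If $\varphi=a\to\psi$, then (S3) gives $(x,\psi(x),x',\psi(x'))\in S$.
- If $\varphi=\langle\varrho\rangle\psi$, choose $y$ with $\varrho(x,y)\otimes\psi(y)\ge s$ and apply (S4) with $s_1=\psi(y)$. The resulting $y'$ satisfies $\psi(y')\le(\varrho(x',y')\Rightarrow t)$.
- If $\varphi=[\varrho]\psi$, choose $y'$ with $(\varrho(x',y')\Rightarrow\psi(y'))\le t$ and apply (S5) with $t_1=\psi(y')$. The resulting $y$ satisfies $\psi(y)\ge\varrho(x,y)\otimes s$.

Each of the last four cases contradicts the induction hypothesis.

Conversely, let $S$ be the set of quadruples that admit no separating formula. A failure of any condition at $(x,s,x',t)\in S$ would produce such a formula. For (S1) it is the constant $s$, and for (S2) it is $p$. For (S3) it is $a\to\psi$, where $\psi$ separates $(x,x')$ at $(s_1,t_1)$. For (S4) it is $\langle\varrho\rangle\bigwedge_{y'}\psi_{y'}$, where $\psi_{y'}$ separates $(y,y')$ at $(s_1,\varrho(x',y')\Rightarrow t)$. For (S5) it is $[\varrho]\bigvee_y\psi_y$, where $\psi_y$ separates $(y,y')$ at $(\varrho(x,y)\otimes s,t_1)$. □

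### A.2. Proofs for Section 4

From here on, all formulas belong to $\mathit{fK}$. Write $\|\varphi\|(x)=\lambda(\varphi(x))$. A formula is *basic* if it is a proposition or begins with a modality. A pair of reals $(\sigma,\tau)$ is *proper* if $\bot<\tau<\sigma\le0$.

For a proper pair, let $\delta(x,x';\sigma,\tau)$ be the least modal depth of a formula separating $(x,x')$ at $(\mu(\sigma),\mu(\tau))$, or $\infty$ if there is none. Say that $\varphi$ *works for* $(x,x';\sigma,\tau)$ if there is a real $\alpha\ge0$ with
$$\|\varphi\|(x)\ge\sigma-\alpha,\qquad\|\varphi\|(x')\le\tau-\alpha.\tag{8}$$
A separating formula works with $\alpha=0$. Every formula that works has $\varphi(x)>\varphi(x')$.

**Lemma A.1.** *Let $(\sigma,\tau)$ be proper and let $\varphi$ work for $(x,x';\sigma,\tau)$. Then $\delta(x,x';\sigma,\tau)$ is at most the modal depth of $\varphi$. Moreover, some basic subformula of $\varphi$ works for $(x,x';\sigma,\tau)$.*

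**Proof.** By (8), $-\alpha>\tau-\alpha\ge\bot$, so $\mu(-\alpha)\in(0,1]$. By (6), the formula $\mu(-\alpha)\to\varphi$ separates $(x,x')$ at $(\mu(\sigma),\mu(\tau))$.

The second assertion follows by induction on $\varphi$. A constant does not work. For a conjunction, take the component with the smaller value at $x'$. For a disjunction, take the component with the larger value at $x$. If $\varphi=b\to\psi$, then $\varphi(x')<1$ implies $b>0$, and (6) gives
$$\|\psi\|(x')=\|\varphi\|(x')+\lambda(b),\qquad\|\psi\|(x)\ge\|\varphi\|(x)+\lambda(b).$$
So $\psi$ works with $\alpha-\lambda(b)$ in place of $\alpha$. □

**Lemma A.2.** *In each case below, assume that $x$ and $x'$ have only the outgoing edges mentioned and agree on all propositions not mentioned. Assume also that all pairs of levels occurring as arguments of $\delta$ are proper.*

*(a) Suppose that $x,x'$ have no outgoing edges, and $p(x)=\mu(\sigma_0)$, $p(x')=\mu(\tau_0)$ for reals $\sigma_0,\tau_0$. Then $\delta(x,x';\sigma,\tau)$ is $0$ if $\tau\ge\tau_0$ and $\sigma-\tau\le\sigma_0-\tau_0$, and is $\infty$ otherwise.*

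*(b) Suppose that $\varrho_i(x,y_i)=\varrho_i(x',y'_i)=1$ for $i=1,2$. Then*
$$\delta(x,x';\sigma,\tau)=1+\min_i\delta(y_i,y'_i;\sigma,\tau).$$

*(c) Suppose that both states have $\varrho_1$-edges of degree $\mu(-v)$ to $y'_1,\dots,y'_k$, where $k\ge1$, and $x$ has a $\varrho_1$-edge of degree $\mu(-u)$ to one further state $y$. Then*
$$\delta(x,x';\sigma,\tau)=1+\max_i\delta(y,y'_i;\sigma+u,\tau+v).$$

*(d) Suppose that both states have a $\varrho_1$-edge of degree $\mu(-u)$ to $y$, and $x'$ has a $\varrho_1$-edge of degree $\mu(-v)$ to one further state $y'$. Then*
$$\delta(x,x';\sigma,\tau)=1+\delta(y,y';\sigma-u,\tau-v).$$

**Proof.** By Lemma A.1, $\delta(x,x';\sigma,\tau)$ is the least depth of a formula that works, and also the least depth of a basic formula $\beta$ that works. Such a $\beta$ has $\beta(x)>\beta(x')$.

(a) The only candidate is $p$. It works iff some $\alpha\ge0$ satisfies $\sigma-\sigma_0\le\alpha\le\tau-\tau_0$. This is the stated condition. When it holds, $\mu(\tau_0-\tau)\to p$ is a separating formula.

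(b) The candidates are $\langle\varrho_i\rangle\psi$ and $[\varrho_i]\psi$. Both have value $\psi(y_i)$ at $x$ and $\psi(y'_i)$ at $x'$.

(c) Every edge of $x'$ is also an edge of $x$, with the same degree. So no box formula is larger at $x$ than at $x'$, and $\beta=\langle\varrho_1\rangle\psi$. The maximum at $x$ must come from the extra edge, that is, $\beta(x)=\mu(-u)\otimes\psi(y)>0$. From (6) and (8),
$$\|\psi\|(y)\ge\sigma+u-\alpha,\qquad\|\psi\|(y'_i)\le\tau+v-\alpha\quad\text{for all }i.$$
Thus $\psi$ works for every $(y,y'_i;\sigma+u,\tau+v)$, which proves "$\ge$".

For "$\le$", let $\psi_i$ separate $(y,y'_i)$ at $(\mu(\sigma+u),\mu(\tau+v))$. By (6), $\langle\varrho_1\rangle\bigwedge_i\psi_i$ separates $(x,x')$ at $(\mu(\sigma),\mu(\tau))$.

(d) No diamond formula is larger at $x$ than at $x'$, so $\beta=[\varrho_1]\psi$. The minimum at $x'$ must come from the extra edge, that is, $\beta(x')=(\mu(-v)\Rightarrow\psi(y'))<1$. From (6) and (8),
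$$\|\psi\|(y)\ge\sigma-u-\alpha,\qquad\|\psi\|(y')\le\tau-v-\alpha,$$
which proves "$\ge$".

For "$\le$", let $\psi$ separate $(y,y')$ at $(\mu(\sigma-u),\mu(\tau-v))$. Then $[\varrho_1]\psi$ separates $(x,x')$ at $(\mu(\sigma),\mu(\tau))$. □

**Proof of Theorem 4.1.** Put $\sigma_c=2c-6B$ and $\tau_c=c-10B-\varepsilon$. For $|c|\le3B$,
$$\sigma_c\le0,\qquad\sigma_c-\tau_c=c+4B+\varepsilon>0,\qquad\tau_c\ge-14B>\bot.$$
So $(\sigma_c,\tau_c)$ is proper. For these $c$ and every node $q$, old or new, let $D(q,c)=\delta(x_q,x'_q;\sigma_c,\tau_c)$. We compute $D$ according to the instruction of $q$.

- *Case $\mathsf{test}(l,h)$.* The two inequalities of Lemma A.2(a) become $c-\varepsilon\ge l$ and $c+\varepsilon\le h$. So $D(q,c)$ is $0$ if $l+\varepsilon\le c\le h-\varepsilon$, and is $\infty$ otherwise.

- *Case $\mathsf{or}(q_1,q_2)$.* Part (b) gives $D(q,c)=1+\min_iD(q_i,c)$.

- *Case $\mathsf{and}(q_1,q_2)$.* The states $m$ and $m_i$ have the same $\varrho_{3-i}$-successor, and no state is separated from itself at a proper pair. Hence part (b) gives $\delta(m,m_i;\sigma_c,\tau_c)=1+D(q_i,c)$. Part (c) with $u=v=0$ then gives $D(q,c)=2+\max_iD(q_i,c)$.

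- *Case $\mathsf{add}(w,r)$ in the original program.* Let $|c|\le B$, so that $|c+w|\le3B$. Let $\hat r$ be the new node carrying $\mathsf{and}(g,r)$. We have $(\sigma_{c+w},\tau_{c+w})=(\sigma_c+2w,\tau_c+w)$. Apply part (c) if $w\ge0$ and part (d) if $w<0$, with $u=2|w|$ and $v=|w|$. This gives $D(q,c)=1+D(\hat r,c+w)$. By the previous cases,
$$D(q,c)=\begin{cases}3+D(r,c+w)&\text{if }|c+w|\le B-\varepsilon,\\ \infty&\text{otherwise.}\end{cases}$$

Consider the set of pairs $(q,c)\in Q\times[-B+\varepsilon,B-\varepsilon]$ with $D(q,c)<\infty$. By these equations it is closed under the rules defining $W_\varepsilon$, so it contains $W_\varepsilon$. By induction on $D(q,c)$, it is contained in $W_\varepsilon$. □

**Proof of Corollary 4.2.** Let $s=\mu(2c-6B)$ and $t=\mu(c-10B)$, so that $s>t$. A formula defining $\{x_q:s,\ x'_q:t\}$ separates $(x_q,x'_q)$ at $(s,t)$. Conversely, if $\varphi$ separates this pair at $(s,t)$, then $((\varphi\wedge s)\vee t)\wedge o$ defines the fuzzy set. Now apply Theorem 4.1 with $\varepsilon=0$. □

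### A.3. Proofs for Section 5

**Proof of Theorem 5.1.** For recursive enumerability, list all formulas with their constants replaced by variables. For each of them, the existence of values in $[0,1]$ that make it define $f$ is a first-order statement about the real field. This is decidable by Tarski's theorem.

For hardness, fix the two-counter machine from Section 2.3. Put $\gamma_1=\ln3$, $\gamma_2=\ln5$ and $B=\ln10$. Say that $c\in[-B,B]$ *codes* $(n_1,n_2)\in\mathbb Z^2$ if
$$c-n_1\gamma_1-n_2\gamma_2\in\mathbb Z\ln2.$$
By unique factorization, $c$ codes at most one pair.

The program $P$ has a node $G_J$ for each $J\subseteq\{1,2\}$ and nodes $R_\ell,X_\ell$ for each label $\ell$. The first two kinds carry
$$G_J:\quad\mathsf{or}\big(\mathsf{add}(\ln2,G_J),\ \mathsf{add}(-\ln2,G_J),\ \mathsf{test}(0,0),\ (\mathsf{add}(-\gamma_k,G_J))_{k\in J}\big),$$
$$R_\ell:\quad\mathsf{or}\big(\mathsf{add}(\ln2,R_\ell),\ \mathsf{add}(-\ln2,R_\ell),\ X_\ell\big).$$
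If the instruction at $\ell$ is "halt", then $X_\ell$ carries $\mathsf{test}(-B,B)$. If it increments counter $k$, then $X_\ell$ carries $\mathsf{add}(\gamma_k,R_{\ell'})$. If it is a conditional instruction on counter $k$, then $X_\ell$ carries
$$\mathsf{or}\Big(\mathsf{and}(G_{\{3-k\}},R_{\ell'}),\ \mathsf{add}\big(-\gamma_k,\mathsf{and}(G_{\{1,2\}},R_{\ell''})\big)\Big).$$

Steps of $\pm\ln2$ preserve the coded pair. They lead from any point of $[-B,B]$ into $[0,\ln2)$ without leaving $[-B,B]$. From $[0,\ln2)$, a step of $\pm\gamma_k$ stays in $[-B,B]$ and changes $n_k$ by $\pm1$. For $c$ coding $(n_1,n_2)$, we obtain two claims.

(i) $(G_J,c)\in W_0$ iff $n_k\ge0$ for $k\in J$ and $n_k=0$ for $k\notin J$.

Indeed, a derivation must reach the value $0$, and it can change the coded pair only by decreasing coordinates in $J$. Conversely, these coordinates can be decreased to zero one step at a time. The code of $(0,0)$ in $[0,\ln2)$ is $0$, which passes the test.

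(ii) If $n_1,n_2\ge0$, then $(R_\ell,c)\in W_0$ iff the machine halts from $(\ell,n_1,n_2)$.

By (i), at a conditional instruction the check $G_{\{3-k\}}$ succeeds iff $n_k=0$. The check $G_{\{1,2\}}$ after the subtraction succeeds iff $n_k\ge1$. Thus a derivation can only follow the run of the machine, and "only if" follows by induction on the derivation. The converse follows by induction on the length of the run, moving into $[0,\ln2)$ before each instruction.

Mark $q=R_{\ell_0}$. All numbers in $P$ are logarithms of positive rationals, so $\mathcal M_P$ is a fixed rational model. Given $n$, compute the integer $j$ with $C=3^n/2^j\in[1,2)$. Then $\ln C$ codes $(n,0)$. By (ii) and Corollary 4.2, the machine halts from $(\ell_0,n,0)$ iff
$$\{x_q:10^{-6}C^2,\ \ x'_q:10^{-10}C\}$$
is definable in $\mathit{fK}$. □

**Proof of the upper bounds in Theorem 5.2.** Let $N$ be the least common denominator of the input degrees, and let $L_N=\{0,\frac1N,\dots,1\}$. For $0\le\theta<\frac1N$ and real $v$, put
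$$\mathrm{rd}_\theta(v)=\lfloor N(v+\theta)\rfloor/N.$$
We claim that for every formula $\varphi$ and every such $\theta$, the map $x\mapsto\mathrm{rd}_\theta(\varphi(x))$ is defined by a formula with constants in $L_N$.

We argue by induction on $\varphi$, for all $\theta$ simultaneously. The map $\mathrm{rd}_\theta$ is monotone, sends $[0,1]$ into $L_N$, fixes multiples of $\frac1N$, and commutes with adding such multiples. So it commutes with $\min$ and $\max$, and with $v\mapsto b\otimes v$ and $v\mapsto(b\Rightarrow v)$ for $b\in L_N$. This settles every case except $a\to\psi$. For that case, write $\theta+1-a=\frac kN+\theta'$ with an integer $0\le k\le N$ and $0\le\theta'<\frac1N$. Then
$$\mathrm{rd}_\theta(a\Rightarrow v)=\min\{1,\ \mathrm{rd}_{\theta'}(v)+\tfrac kN\}=\big((1-\tfrac kN)\Rightarrow\mathrm{rd}_{\theta'}(v)\big),$$
and the induction hypothesis for $\psi$ and $\theta'$ applies.

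Taking $\theta=0$ shows that a definable $L_N$-valued fuzzy set is definable with constants in $L_N$. If $\varphi(x)>\varphi(x')$, choose $\theta$ with $N(\varphi(x)+\theta)\in\mathbb Z$. Then $\mathrm{rd}_\theta$ preserves this strict inequality. Hence all three problems have the same answers over $L_N$ as over $[0,1]$.

Over $L_N$, compute the greatest threshold directed simulation $S$. Start from all $|\Delta|^2(N+1)^2$ quadruples and repeatedly delete one that violates (S1)–(S5). This takes time polynomial in $N$ and the input size, hence exponential in the input size.

By Lemma 3.1 and Theorem 3.5, $f$ is definable iff $S$ contains no quadruple $(x,f(x),x',f(x'))$. Comparison holds for $(x,x')$ iff $S$ contains $(x,s,x',t)$ for all $s>t$ in $L_N$. Equivalence consists of two comparisons. □

**Proof of Theorem 5.3 and of the lower bounds in Theorem 5.2.** We treat both structures at once. Take a countdown game and a position $(v_0,k_0)$ with $k_0\ge1$, and delete the edges with labels above $k_0$. Put
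$$\eta=\frac1{100k_0^2},\quad\omega(d)=\lambda(1+d\eta),\quad B=\lambda(\tfrac{21}{20}),\quad\kappa=\omega(\tfrac12),\quad\varepsilon_0=\omega(\tfrac14).$$
For $d\ge0$ we have $0\le d\eta-\omega(d)\le d^2\eta^2/2$. In particular, $0.49\eta\le\kappa\le0.5\eta$ and $0<\varepsilon_0\le0.25\eta$. Also $0.048<B\le0.05$, so $-14B>\bot$.

*The program.* For each vertex $v$, the program $P$ has a node $R_v$. It carries the $\mathsf{or}$ of $\mathsf{test}(-\kappa,\kappa)$ and of the instructions
$$\mathsf{add}\big(-\omega(d),\ \mathsf{and}(R_{v'}\mid(v,d,v')\text{ is an edge})\big),$$
one for each label $d$ of an edge leaving $v$.

Say that $c$ *represents* an integer $k\ge-k_0$ if
$$k=k_0-\sum_id_i\quad\text{and}\quad c=\omega(k_0)-\sum_i\omega(d_i)$$
for some finite sequence of integers $d_i\in[1,k_0]$. Then $\sum_id_i^2\le2k_0^2$, so $|c-k\eta|\le\frac32k_0^2\eta^2=0.015\eta$. This has the following consequences.

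- If $k\ge0$, then $|c|\le0.011\le B-\varepsilon_0$.
- If $k=0$, then $|c|\le\kappa-\varepsilon_0$.
- If $k>0$, then $c>\kappa$.
- If $k<0$, then $c<-\kappa$. No test can succeed from then on, because the counter only decreases.

Let $\varepsilon\in\{0,\varepsilon_0\}$ and let $c$ represent $k\ge0$. At $(R_v,c)$, the test succeeds iff $k=0$. A branch with $d>k$ fails, and a branch with $d\le k$ leads to a value representing $k-d$. By induction on $k$, we get $(R_v,c)\in W_\varepsilon$ iff $(v,k)$ is winning.

The model $\mathcal M_P$ is rational and can be constructed in polynomial time. Marking $R_{v_0}$ and applying Corollary 4.2 with $c=\omega(k_0)$ proves that Definability is EXPTIME-hard.

*Comparison and Equivalence.* Now leave $\mathcal M_P$ unmarked. Let $x,x'$ be the states $x_q,x'_q$ for $q=R_{v_0}$, and put
$$s=\mu(2\omega(k_0)-6B),\qquad t=\mu(\omega(k_0)-10B).$$
Add a disjoint copy of $\mathcal M_P$ in which $p$ and $o$ are $1$ everywhere, and let $x^\top$ be the copy of $x'$. Positive formulas are monotone in the propositions, so $\psi(x')\le\psi(x^\top)$ for all $\psi$. Finally, add states $z,z'$ at which both propositions are $0$, with the edges
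$$\varrho_1(z,x)=\varrho_1(z',x)=s,\qquad\varrho_1(z,x^\top)=\varrho_1(z',x^\top)=\varrho_1(z',x')=t.$$
These additions do not change the values of formulas at the states of $\mathcal M_P$.

Suppose that $(v_0,k_0)$ is winning. Theorem 4.1 with margin $\varepsilon_0$ gives a formula $\psi$ with $\psi(x)\ge s$ and $\psi(x')<t$. Then $[\varrho_1](\psi\vee o)$ has value $1$ at $z$ and a smaller value at $z'$. So Comparison and Equivalence both fail for $(z,z')$.

Suppose that $(v_0,k_0)$ is not winning. By Theorem 4.1 with margin $0$, no formula separates $(x,x')$ at $(s,t)$. We claim that every formula $\psi$ satisfies
$$(s\Rightarrow\psi(x))\le(t\Rightarrow\psi(x')).$$
Otherwise $a=(s\Rightarrow\psi(x))$ would satisfy $a\otimes s\le\psi(x)$ and $a\otimes t>\psi(x')$. Then $a\to\psi$ would separate $(x,x')$ at $(s,t)$.

By the claim, $[\varrho_1]\psi$ has the same value at $z$ and $z'$. So does $\langle\varrho_1\rangle\psi$, because $\psi(x')\le\psi(x^\top)$. The two states also agree on the propositions and have no $\varrho_2$-edges. They therefore agree on all basic formulas, and hence on all formulas. So Comparison and Equivalence both hold for $(z,z')$.

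Since EXPTIME is closed under complement, both problems are EXPTIME-hard. □
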